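\documentclass[12pt]{amsart}

\usepackage{amsthm}
\usepackage{amsmath, amssymb}
\swapnumbers

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Coro}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}

\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Pinch clusters and minimal hypersurfaces]{The threshold at which pinch clusters become minimal hypersurfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sample $N$ points from a smooth density on a $d$-dimensional torus and join those within distance $N^{-\alpha}$. We determine the exponent at which the locally optimal cuts of this graph, and in particular the clusters found by thin position, begin to reflect the density. It is $2/7$ for $d=2$ and $1/(d+1)$ for $d\geq 3$. For smaller $\alpha$, every limit of such cuts is weighted minimal in the viscosity sense, and majority dynamics converges to weighted mean curvature flow. For larger $\alpha$, every smooth region is a limit of pinch clusters, and majority dynamics is frozen.
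\end{abstract}

\maketitle

\section{Introduction}

A common way to cluster a sample of $N$ points is to join the points that lie within distance $r$ of each other, then look for a set of vertices with few outgoing edges. The result is meaningful only if it says something about the density $\rho$ from which the points were drawn. For globally optimal cuts this is well understood. Garc\'ia Trillos, Slep\v{c}ev and their coauthors~\cite{gts, gtsblb} and M\"uller and Penrose~\cite{mp} show that optimal Cheeger cuts converge to the corresponding minimizers of area weighted by $\rho^2$. If $r=N^{-\alpha}$ in dimension $d$, this holds for all $0<\alpha<1/d$.

Practical algorithms, however, stop at cuts that are only locally optimal. Johnson~\cite{johnson} built a definition of a cluster on this kind of optimality. His algorithm imitates thin position for 3-manifolds. It improves an ordering of the vertices until the ordering is \emph{strongly irreducible}, and the local minima of the ordering are then \emph{pinch clusters}. (See~\cite{bhjo} for an application.) Part of the motivation is that the levels of a thin position of a 3-manifold are related to minimal surfaces~\cite{pittsrub}. The theorems on global minimizers do not say whether this relation survives for data, since a cut may be locally optimal by an accident of the sample.

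We show that the answer changes at
$$\alpha_2=\frac27,\qquad\qquad \alpha_d=\frac1{d+1}\quad (d\geq 3).$$
If $\alpha<\alpha_d$, then every limit of pinch clusters, and every limit of local maxima of strongly irreducible orderings, has a boundary that is minimal in the viscosity sense. This holds whatever ordering the algorithm starts from. If $\alpha>\alpha_d$, then every smooth region at all is a limit of pinch clusters. In terms of the average degree, the threshold is $N^{3/7}$ in the plane and $N^{1/(d+1)}$ in higher dimensions. The same exponent decides whether majority dynamics on the graph follows mean curvature flow or stays where it started.

The obvious estimate gives a different exponent. A vertex on a curved hypersurface has about $m=Nr^d$ neighbors. Curvature puts an excess of order $mr$ of them on one side, while the sampling error is of order $\sqrt m$. So individual vertices detect curvature only when $\alpha<1/(d+2)$. To our knowledge, the earlier convergence theorems for thresholding schemes on random samples, due to Laux and Lelmi~\cite{ll} and Ullrich and Laux~\cite{ul}, concern samples dense enough that each single step is accurate. (For the continuum scheme see~\cite{ips}, and for the freezing of thresholding schemes on graphs see~\cite{vggob}.) When $1/(d+2)<\alpha<\alpha_d$, the noise at a vertex exceeds the signal by a power of $N$, and we have to cancel it.

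We cancel it by constructing an ordering of the vertices, close to the ordering by height, in which every vertex has almost exactly the excess predicted by curvature. The heights are disclosed through a sequence of increasingly accurate observations, in the spirit of stochastic localization~\cite{eldan}, and the ordering is corrected after each one. It then serves as a perturbed test function~\cite{evans} in the argument of Barles and Souganidis~\cite{bs}. In the other direction, false clusters come from a parity argument when $d\geq 3$ and from a collective effect when $d=2$. The exponent $2/7$ agrees with the scaling heuristic for weak pinning of Larkin and Ovchinnikov~\cite{lo}. Proving pinning by gluing local barriers is an idea used for a continuum model in~\cite{dds}.

The results are stated in Section~\ref{defsect}. The ordering is constructed in Section~\ref{ordersect} and applied in Section~\ref{minsect}. False clusters are constructed in Sections~\ref{paritysect} and~\ref{planesect}.

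\section{Clusters and minimal sets}
\label{defsect}

Let $G$ be a simple graph with vertex set $V$. For $A\subset V$, let $\partial A$ be the set of edges from $A$ to $V\setminus A$. The endpoints of these edges form the \emph{interface} of $A$. The \emph{slope} $s_A(v)$ is the number of neighbors of $v$ outside $A$ minus the number inside $A$. Adding $v$ to $A$ changes $|\partial A|$ by $s_A(v)$, and removing it changes $|\partial A|$ by $-s_A(v)$. Put
$$T(A)=\{v\in V : s_A(v)\leq 2\}.$$

\begin{Def}
Following~\cite{johnson}, $A$ is a \emph{pinch cluster} if one cannot reach a set of smaller boundary by adding vertices one at a time, or by removing them one at a time, without first passing through a set of larger boundary. We call a nonempty proper subset $A$ \emph{critical} if $A\subset T(A)$ and $V\setminus A\subset T(V\setminus A)$.
\end{Def}

Every nontrivial pinch cluster is critical. Given an ordering $v_1,\dots,v_N$, let $A_i=\{v_1,\dots,v_i\}$ and $s_{i,k}=s_{A_i}(v_k)$, and let $(a_{k,l})$ be the adjacency matrix. Consider a maximal interval $[i,j]$ on which $|\partial A_l|$ is constant and has a local maximum. Let $j^-<i$ and $i^+>j$ be the nearest local minima, counting $0$ and $N$ as minima. The ordering is \emph{strongly irreducible} if for each such interval
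\begin{align*}
s_{i,k}&\leq\max(0,\ s_{i,i+1}+2a_{k,i+1}) &&\text{for } j^-<k\leq i,\\
-s_{j,k}&\leq\max(0,\ -s_{j,j}+2a_{k,j}) &&\text{for } j<k\leq i^+.
\end{align*}
Every local minimum of such an ordering is a pinch cluster, and every pinch cluster arises in this way~\cite[Theorem 4 and Lemma 9]{johnson}.

\begin{Lem}
\label{thicklem}
If $l$ is a local maximum of a strongly irreducible ordering, then $A_l$ is critical.
\end{Lem}

\begin{proof}
Let $l\in[i,j]$ as above, and note that $s_{l,k}$ is non-increasing in $l$. For $k\leq j^-$ we have $s_{l,k}\leq s_{j^-,k}\leq 0$, because $A_{j^-}$ is a pinch cluster. For $j^-<k\leq i$ we have $s_{l,k}\leq s_{i,k}\leq 2$, because $s_{i,i+1}\leq 0$. For $i<k\leq l$ we have $s_{l,k}\leq s_{k,k}=0$. Reversing the ordering gives the condition on the complement.
\end{proof}

From now on $M=\R^d/\mathbb{Z}^d$ with $d\geq2$, and $\rho$ is a smooth positive probability density on $M$. Fix $0<\alpha<1/d$. The graph $G_N$ has as vertices $N$ independent samples from $\rho$, and two of them are adjacent if their distance is at most $r=N^{-\alpha}$. Where a smooth function $\psi$ has nonzero gradient, put
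$$H_\rho\psi=\dv\frac{\nabla\psi}{|\nabla\psi|}+2\,\frac{\nabla\psi}{|\nabla\psi|}\cdot\nabla\log\rho .$$
This is the mean curvature of the level sets of $\psi$ for the weighted area $\int\rho^2$. It is positive on the boundary of a small ball, oriented outward.

\begin{Def}
A closed set $\Sigma\subset M$ is \emph{$\rho$-minimal} if $H_\rho\psi(x)\leq 0$ whenever $\psi$ is smooth, $\psi|_\Sigma$ has a local maximum at $x\in\Sigma$, and $\nabla\psi(x)\neq0$.
\end{Def}

This is the viscosity notion of minimality; compare~\cite{white}. It permits singular sets and sets with interior. Wherever $\Sigma$ is a $C^2$ hypersurface, it says exactly that the weighted mean curvature vanishes. A smooth $\rho$-minimal hypersurface is \emph{strictly stable} if the second variation of weighted area is positive definite.

A \emph{region} is an open set $E\subset M$ with smooth nonempty boundary. We say that $A\subset V$ is \emph{$\varepsilon$-close} to $E$ if every vertex of $A\triangle(V\cap E)$ is within $\varepsilon$ of $\partial E$.

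\begin{Thm}
\label{mainthm}
Let $\alpha_2=2/7$, and let $\alpha_d=1/(d+1)$ for $d\geq3$.
\begin{enumerate}
\item[(a)] If $\alpha<\alpha_d$, the following hold almost surely. For every choice of critical sets in the graphs $G_N$, every subsequential Hausdorff limit of their interfaces is $\rho$-minimal. Conversely, if $E$ is a region bounded by a strictly stable $\rho$-minimal hypersurface and $\varepsilon>0$, then for all large $N$ some pinch cluster is $\varepsilon$-close to $E$.
\item[(b)] If $\alpha>\alpha_d$, then for every region $E$ and every $\varepsilon>0$, with probability tending to one some pinch cluster of $G_N$ is $\varepsilon$-close to $E$.
\end{enumerate}
\end{Thm}

By Lemma~\ref{thicklem}, part (a) applies to the local maxima of a strongly irreducible ordering as well as to its local minima. We make no claim at $\alpha=\alpha_d$.

In \emph{majority dynamics}, all vertices simultaneously join the side that contains most of their neighbors, staying where they are in case of a tie. We assign to step $k$ the time $\tau_k=kr^2/(2d+2)$.

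\begin{Thm}
\label{flowthm}
Let $E$ be a region, let $\varepsilon>0$, and let $A_0=V\cap E, A_1,A_2,\dots$ evolve by majority dynamics on $G_N$. With probability tending to one:
\begin{enumerate}
\item[(a)] If $\alpha<\alpha_d$ and $(E_\tau)_{0\leq\tau\leq\tau^*}$ is a smooth flow of regions with $E_0=E$ and outward velocity $-H_\rho$, then $A_k$ is $\varepsilon$-close to $E_{\tau_k}$ whenever $\tau_k\leq\tau^*$.
\item[(b)] If $\alpha>\alpha_d$, then $A_k$ is $\varepsilon$-close to $E$ for every $k$.
\end{enumerate}
\end{Thm}

We call an event \emph{very likely} if it fails with probability $O(N^{-k})$ for every $k$. Our bounds will be uniform, so polynomially many such events can be intersected. To show that an event is very likely we may replace the sample by a Poisson process of intensity $N\rho$, since that process has exactly $N$ points with probability of order $N^{-1/2}$. We write $X\lesssim Y$ if $X\leq C(\log N)^C\,Y$ for a constant $C$.

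Divide $M$ into congruent cubical \emph{cells} with side comparable to $r$, so small that any two cells sharing a face have a union of diameter at most $r$. It is very likely that each cell contains on the order of $Nr^d$ vertices, and we assume this throughout. Then all degrees are of order $Nr^d$, and vertices at distance $\varepsilon$ are joined by a path of diameter $O(\varepsilon+r)$.

\section{Balanced orderings}
\label{ordersect}

In this section $\alpha<\alpha_d$ and $n=d-1$. Choose a point $x_0\in M$ and an orthonormal frame whose last vector is $\nu$. Magnify by $1/r$ around $x_0$ to get coordinates $(x,y)\in\R^n\times\R$, in which vertices are adjacent when their distance is at most $1$. Given a symmetric matrix $\Lambda$, put
$$m=N\rho(x_0)r^d,\qquad P(x)=\tfrac r2\,x\cdot\Lambda x,\qquad H=-\tr\Lambda+2\,\nu\cdot\nabla\log\rho(x_0).$$
Let $\Omega=\{|x|\leq 2r^{-1/2},\ |y-P(x)|\leq4\}$, and let $\sigma$ be the volume of the unit ball in $\R^n$.

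\begin{Prop}
\label{orderprop}
Fix a constant $C$. It is very likely that for all $x_0$, all frames and all $|\Lambda|\leq C$ there is a function $t:V\cap\Omega\to\R$ with
$$t(u)=y_u-P(x_u)+o(1)$$
and the following property. If $|x_v|\leq r^{-1/2}$, $|t(v)|\leq1$ and $|w|\leq C$, then the set $A=\{u: t(u)\leq t(v)+wr\}$ satisfies
$$s_A(v)=\sigma mr\Big(\frac{H}{d+1}-2w+o(1)\Big).$$
The error terms are uniform.
\end{Prop}

The proof needs an estimate for a linear equation. Let $\mathbb T$ be a flat $n$-torus tiled by half-open unit cubes $Q$, each divided into small cubes $q$ of side $\delta$. Let $U$ be a finite set of \emph{columns} $u$ with positions $x_u\in\mathbb T$. Write $u\in Q$ if $x_u\in Q$, and $u\sim v$ if $u\neq v$ and $|x_u-x_v|\leq 1$. A \emph{flow} is an antisymmetric function $Z_{QQ'}$ on pairs of touching unit cubes, and $\dv Z(Q)=\sum_{Q'}Z_{QQ'}$.

Given $\ell>1$, let $\mathcal X$ be $\R^U$ with the norm
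$$\|f\|=\|f\|_\infty+\ell\osc f,\qquad \osc f=\max_{u\sim v}|f_u-f_v|.$$
Let $\mathcal Y$ be the space of pairs $(e,W)$, where $e\in\R^U$ is taken modulo functions that are constant on each unit cube and $W$ is a function on the unit cubes. Its norm is $\ell$ times the quotient sup norm of $e$, plus
$$\inf\{\ell\|Z\|_\infty+\ell^2\|R\|_\infty : W=\dv Z+R\}.$$
For weights $p\in\R^U$ define
$$L_pf(v)=2\sum_{u\sim v}p_u(f_v-f_u)+\ell^{-2}f_v,\qquad \mathcal L_pf=\Big(L_pf,\ \sum_{v\in Q}p_vL_pf(v)\Big).$$
The second component of $\mathcal L_pf$ is $\ell^{-2}\sum_{v\in Q}p_vf_v$ plus the divergence of the flow
\begin{equation}
\label{fluxeq}
2\sum_{v\in Q,\ u\in Q',\ u\sim v}p_up_v(f_v-f_u).
\end{equation}
Hence $\mathcal L_p:\mathcal X\to\mathcal Y$ is a polynomial of degree two in $p$, with coefficients that are uniformly bounded when $p$ is measured by $\max_Q\sum_{u\in Q}|p_u|$.

\begin{Lem}
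\label{linearlem}
Suppose that $p_u\geq0$ and that $\sum_{u\in q}p_u=(1+O(\delta))\delta^n$ for every small cube $q$. If $\ell$ is large and $\delta\log\ell$ is small, then $\mathcal L_p$ is invertible and $\|\mathcal L_p^{-1}\|=O(\log\ell)$.
\end{Lem}

\begin{proof}
We begin in the continuum. Let $K$ be averaging over unit balls in $\mathbb T$, and let $L_0=2\sigma(I-K)+\ell^{-2}$. Define $\|\cdot\|$ for functions on $\mathbb T$ using all pairs of points at distance at most $1$. Suppose $L_0\phi=e_1+e_2$, where $|e_1|\leq a$ and the integrals of $e_1$ over the unit cubes form the divergence of a flow bounded by $a$. We claim that
\begin{equation}
\label{conteq}
\|\phi\|\leq Ca\ell\log\ell+C\ell^2\|e_2\|_\infty .
\end{equation}
The function $e_1$ is the divergence of a vector field of size $O(a)$. To see this, realize the flow by a field whose size and divergence are $O(a)$. What remains of $e_1$ has mean zero on each cube and can be integrated there one coordinate at a time.

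By the standard gradient estimate for a random walk, the $i$th derivatives of the kernel of $K^k$ have total mass $O(k^{-i/2})$ for $i\leq 2\leq k$. So $K^ke_1$ has size $O(ak^{-1/2})$ and gradient $O(a/k)$, while $K^ke_2$ has gradient $O(\|e_2\|_\infty k^{-1/2})$. Now~\eqref{conteq} follows by summing
$$L_0^{-1}=(2\sigma+\ell^{-2})^{-1}\sum_{k\geq0}\big(1+\ell^{-2}/2\sigma\big)^{-k}K^k.$$

Suppose next that $\|\mathcal L_pf\|\leq\ell$. On each unit cube, $L_pf$ is within $1$ of a constant and has weighted sum $O(1)$. So $L_pf=O(1)$. Let $\phi$ equal, on each small cube, the $p$-weighted average of $f$ over that cube. The small cubes that meet a given unit sphere have total volume and total weight $O(\delta)$. Therefore, for $v\in q$ and $x\in q$,
\begin{equation}
\label{quadeq}
\sum_{u\sim v}p_u(f_v-f_u)=\sigma\big(f_v-K\phi(x)\big)+O(\delta\osc f).
\end{equation}
Averaging over $v\in q$ gives $L_0\phi=O(1+\delta\osc f)$.

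For the same reason, the flow~\eqref{fluxeq} differs by $O(\delta\osc f)$ from the corresponding double integral for $\phi$. Also $\sum_{v\in Q}p_vf_v$ differs from $\int_Q\phi$ by $O(\delta\|f\|_\infty)$. Thus $\int_QL_0\phi=\dv Z(Q)+R(Q)$ with
$$Z=O(1+\delta\osc f),\qquad R=O(\ell^{-1}+\delta\ell^{-2}\|f\|_\infty).$$
Taking $e_2=R$ in~\eqref{conteq} gives $\|\phi\|\leq C(\ell+\delta\|f\|)\log\ell$. Finally,~\eqref{quadeq} shows that $f_v=K\phi(x_v)+O(1+\delta\osc f+\ell^{-2}\|f\|_\infty)$, so
$$\|f\|\leq C\ell\log\ell+C(\delta\log\ell+\ell^{-1})\|f\|.$$
The last term can be absorbed on the left. Since $\mathcal X$ and $\mathcal Y$ have the same dimension, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{orderprop}]
It is enough to treat one choice of $x_0$, frame and $\Lambda$, on a slightly larger box, and then take a union bound over a net of mesh $N^{-10}$.

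Let $\beta=2/3$ if $d=2$ and $\beta=1$ otherwise. The assumption $0<\alpha<\alpha_d$ says that for some small $\epsilon>0$,
$$m^{-\beta+\epsilon}\leq r\leq m^{-\epsilon}.$$
Put $\gamma=\epsilon/(10d)$, $\delta=1/\lceil m^\gamma\rceil$ and $\eta_j=m^{-j\gamma}$. Let $J$ be the largest index with $\eta_J\geq m^{-1+\epsilon/2}$. It does not depend on $N$, so our constants may depend on it.

\medskip
\emph{Step 1: The model.} Let $\mathbb T$ have side $\lceil m\rceil$. Cut off $P$ outside $|x|\leq 3r^{-1/2}$, so that $|P|\leq C_0$ and $|\nabla P|\leq C_0\sqrt r$ on $\mathbb T$. Cut off the variation of the density in the same way. We may then regard the sample near $\Omega$ as part of a Poisson process on $\mathbb T\times[-C_0-10,C_0+10]$ of intensity $m\varrho$, where $\varrho=1+O(\sqrt r)$ and $\partial_y^k\varrho=O(r^k)$ for $k\geq1$. The points $u=(x_u,y_u)$ of this process are the columns.

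Let $\xi_{u,i}$ be independent variables with a fixed smooth density supported in $[-\frac12,\frac12]$, and put
$$Y_u^j=y_u+\sum_{i=j}^J\eta_i\xi_{u,i}\qquad(1\leq j\leq J).$$
Let $\mathcal F_j$ be generated by the positions $x_u$ and the observations $Y_u^1,\dots,Y_u^j$. Different columns are independent given $\mathcal F_j$. Let $\Gamma_u^j$ be the conditional distribution function of $y_u$ given $\mathcal F_j$. It is a martingale in $j$. For $j\geq1$ its density is proportional to $\varrho(x_u,y)$ times the density of the noise at $Y_u^j-y$, and so is supported within $\eta_j$ of $Y^j_u$. We only evaluate $\Gamma^j_u$ away from the top and bottom of the slab, and there $(\Gamma_u^j)^{(k)}=O(\eta_j^{-k})$.

For $u\sim v$ let $b_{uv}=\max\big(\sqrt{1-|x_u-x_v|^2},\ (C_0+1)\sqrt r\big)$. We think of a vector $h\in\R^U$ as a hypersurface that crosses column $u$ at height $h_u$, and define
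$$\Phi_v^j(h)=\sum_{u\sim v}\big[2\Gamma_u^j(h_u)-\Gamma_u^j(h_v-b_{uv})-\Gamma_u^j(h_v+b_{uv})\big].$$
If $|h_u-h_v|\leq b_{uv}$, the summand is the conditional expectation of a variable that equals $+1$ when $u$ is below the hypersurface and $-1$ when it is above, provided $|y_u-h_v|\leq b_{uv}$, and equals $0$ otherwise.

By Chernoff's inequality it is very likely that for all $v$, $j$ and $y$,
\begin{equation}
\label{shelleq}
\#\{u\sim v:|y_u-y\pm b_{uv}|\leq2\eta_j\}=O(m\eta_j).
\end{equation}

The summands of $\Phi_v^0(P)$ are $O(\sqrt r)$. So this sum is very likely within $\sqrt{mr}\log N=o(mr)$ of its mean. For $x=x_v$ in the box where nothing was cut off, Taylor expansion gives the mean as
$$m\int_{|z|\leq1}\big[2\varrho\,(P(x+z)-P(x))-(1-|z|^2)\,\partial_y\varrho\big]\,dz+o(mr),$$
with $\varrho$ and $\partial_y\varrho$ evaluated at $(x,P(x))$. Since $\int z_1^2=\sigma/(d+1)$ and $\int(1-|z|^2)=2\sigma/(d+1)$, we obtain
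\begin{equation}
\label{meaneq}
\Phi_v^0(P)=-\frac{\sigma mr}{d+1}\,(H+o(1)).
\end{equation}

\medskip
\emph{Step 2: The induction.} Let $I_j=[-3+j/J,\,3-j/J]$. We will construct smooth $\mathcal F_j$-measurable functions $h_u:I_j\to\R$ for which the following are very likely to hold for all $s\in I_j$.
\begin{enumerate}
\item[(i)] $h_u(s)=P(x_u)+s+O(\delta)$ and $h_u'(s)=1+O(\delta)$. Also $h_u^{(k)}(s)=O(\eta_j^{1-k})$ for each fixed $k\geq2$.
\item[(ii)] $|h_u(s)-h_v(s)|\leq(C_0+o(1))\sqrt r$ whenever $u\sim v$.
\item[(iii)] $\sum_{u\in q}\frac{d}{ds}\Gamma_u^j(h_u(s))=(1+O(\delta))m\delta^n$ for every small cube $q$.
\item[(iv)] $\Phi_v^j(h(s))=\Phi_v^0(P)+O(\delta mr)$ for every column $v$.
\end{enumerate}
For $j=0$ take $h_u(s)=P(x_u)+s$. Then (iii) follows from Chernoff's inequality, and (iv) holds because each summand has $s$-derivative $O(r^{3/2})$.

We record a consequence of (i) and (iii). For $j\geq1$, the function $\Gamma_u^j(h_u(s))$ rises from $0$ to $1$ within an $s$-interval of length at most $3\eta_j$. Integrating (iii) therefore gives the following, at distance $C\eta_j$ from the ends of $I_j$.
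\begin{enumerate}
\item[(v)] On any $s$-interval of length $O(\eta_j)$, only $O(m\eta_j)$ columns of each unit cube have $\Gamma_u^j(h_u(s))$ not identically $0$ or $1$.
\end{enumerate}
This is trivially true for $j=0$ as well.

\medskip
\emph{Step 3: The new noise.} Suppose $h$ has been constructed at stage $j<J$, and condition on $\mathcal F_j$. Write $\eta=\eta_{j+1}$ and $a=\sqrt{\eta_j/m}$. For $s$ within $3\eta$ of $I_{j+1}$ put
$$\pi_u(s)=\frac1m\frac d{ds}\Gamma_u^{j+1}(h_u(s)),\qquad \zeta_v(s)=\frac1m\big(\Phi_v^{j+1}-\Phi_v^j\big)(h(s)).$$
It suffices to prove each estimate in this step for a fixed $s$. Indeed, the next derivative is always bounded by a power of $m$, so we may use a net.

The $\pi_u(s)$ are independent, nonnegative and $O(1/m\eta)$, and the sum of their means over $q$ is given by (iii). Since $m\eta\delta^{n+2}\geq m^\gamma$, Bernstein's inequality gives the first of the estimates
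\begin{equation}
\label{pieq}
\sum_{u\in q}\pi_u(s)=(1+O(\delta))\delta^n,\qquad\sum_{u\in Q}\ \sup_{|s'-s|\leq2\eta}|\pi_u^{(k)}(s')|=O(\eta^{-k}).
\end{equation}
The first holds on all of $I_j$, and the second follows from it as in (v).

The quantity $m\zeta_v^{(k)}(s)$ is a sum of independent terms of mean zero and size $O(\eta^{-k})$. By~\eqref{shelleq} and (v), only $O(m\eta_j)$ of them can be nonzero. Hoeffding's inequality gives $|\zeta_v^{(k)}|\lesssim a\eta^{-k}$. Now let
$$W_Q(s)=\sum_{v\in Q}\pi_v(s)\zeta_v(s),$$
so that $|W_Q^{(k)}|\lesssim a\eta^{-k}$. The factor $\pi_v$ depends only on column $v$, and $\zeta_v$ depends only on the other columns. Hence $W_Q(s)$ has mean zero. Moreover, $W_Q$ depends only on the columns within distance $1$ of $Q$.

Define $\ell$ and $z$ by
$$\ell z=\delta^2\eta,\qquad z=\begin{cases}a\sqrt\ell&\text{if }n=1,\\ a&\text{if }n\geq2.\end{cases}$$
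Then $\ell$ lies between a positive power of $m$ and $\sqrt m$. For $n=1$ we have $z/\ell=(a^4/\delta^2\eta)^{1/3}$, and for $n\geq2$ we have $z/\ell=a^2/\delta^2\eta$. In both cases
\begin{equation}
\label{sizeeq}
z^2/\eta\leq z/\ell=O(m^{-\beta+3\gamma})=O(\delta^2r).
\end{equation}
This inequality is the source of the exponent $\alpha_d$.

There is a lattice flow that carries a unit mass at the origin to the uniform distribution on a centered box of side about $\ell$, is supported in that box, and has size $O((1+|x|)^{1-n})$ at $x$. (Spread the mass over boxes that double in size.) The sum of its squares is $O(\ell)$ if $n=1$ and $O(\log\ell)$ if $n\geq 2$. Convolving it with $W$ gives
$$W(s)=\dv Z(s)+R(s),$$
where $R$ is the box average of $W$.

Truncate $W_Q^{(k)}$ at its very likely bound. This changes its mean by less than any power of $1/m$. Then split the cubes into a bounded number of classes, within each of which the $W_Q$ are independent. Hoeffding's inequality gives
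\begin{equation}
\label{floweq}
|Z^{(k)}|\lesssim z\eta^{-k},\qquad|R|\lesssim a\ell^{-n/2}\leq z/\ell.
\end{equation}

\medskip
\emph{Step 4: The correction.} Choose a column $u(Q)$ in each unit cube. For $s\in I_{j+1}$ and $g\in\mathcal X$ with $\|g\|\leq\eta$, put $s_Q=s+g_{u(Q)}$. For $v\in Q$ define
$$p_v=\pi_v(s_Q),\qquad\tilde\zeta_v=\zeta_v(s_Q),\qquad\tilde Z_{QQ'}=Z_{QQ'}\Big(\frac{s_Q+s_{Q'}}2\Big).$$
By~\eqref{pieq}, Lemma~\ref{linearlem} applies to $p$, and we can set
$$\Theta(s,g)=\mathcal L_p^{-1}(\tilde\zeta,\ \dv\tilde Z).$$
The $k$th derivatives of $\mathcal L_p$ with respect to $(s,g)$ are $O(\eta^{-k})$, again by~\eqref{pieq}. Those of $(\tilde\zeta,\dv\tilde Z)$ have norm $\lesssim\ell z\eta^{-k}$ in $\mathcal Y$. So for each fixed $k\geq0$, the $k$th derivatives of $\Theta$ are $\lesssim\delta^2\eta^{1-k}$.

In particular, $\Theta(s,\cdot)$ is a contraction of the ball $\|g\|\leq\eta$ into itself. By the implicit function theorem its fixed point $g(s)$ is smooth, and
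\begin{equation}
\label{geq}
\|g^{(k)}\|\lesssim\delta^2\eta^{1-k},\qquad\text{so that}\qquad\|g\|_\infty\lesssim\ell z,\quad\osc g\lesssim z.
\end{equation}

The first component of the fixed point equation says that $L_pg-\tilde\zeta$ is constant on each cube $Q$. The second says that its weighted sum over $Q$ is
$$\dv\tilde Z(Q)-W_Q(s_Q)=\sum_{Q'}\big(\tilde Z_{QQ'}-Z_{QQ'}(s_Q)\big)-R_Q(s_Q).$$
By~\eqref{floweq} and~\eqref{geq}, this has size $\lesssim z^2/\eta+z/\ell$. Hence
\begin{equation}
\label{reseq}
|L_pg-\tilde\zeta|\lesssim z/\ell.
\end{equation}

Define the next family by $\hat h_u(s)=h_u(s+g_u(s))$. Property (i) follows from~\eqref{geq}. Property (ii) holds because $z^2=\delta^2\eta z/\ell=O(\delta^4r)$. Property (iii) follows from~\eqref{pieq} and~\eqref{geq}. For (iv), the definition of $\Phi$ gives the identity
$$\frac1m\Phi_v^{j+1}(\hat h(s))=\frac1m\Phi_v^j(h(s+g_v))+\zeta_v(s+g_v)-2\sum_{u\sim v}\int_{s+g_u}^{s+g_v}\pi_u .$$
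Here $\zeta_v(s+g_v)$ differs from $\tilde\zeta_v$ by $\lesssim az/\eta$. The last term, with its factor $2$, differs from $L_pg(v)$ by $\lesssim z^2/\eta+z/\ell$. By~\eqref{reseq} and~\eqref{sizeeq}, these two terms cancel up to $O(\delta r)$. This proves (iv) and completes the induction.

\medskip
\emph{Step 5: The ordering.} Let $h$ be the family at stage $J$. If $|y_u-P(x_u)|\leq3/2$, define $t(u)$ by $h_u(t(u))=y_u$. Otherwise put $t(u)=y_u-P(x_u)$. Then for $|s|\leq5/4$ we have $t(u)\leq s$ exactly when $y_u\leq h_u(s)$.

Let $s=t(v)$, so that $h_v(s)=y_v$. Let $\tilde h$ agree with $h(s+wr)$, except that $\tilde h_v=y_v$. By (iii) and (iv),
$$\Phi_v^J(\tilde h)=\Phi_v^0(P)+2\sigma mwr+o(mr).$$
Replace each $\Gamma_u^J(y)$ in this sum by $\one[y_u\leq y]$. By~\eqref{shelleq} and (v), the sum changes by $O(m\eta_J)=o(mr)$. By (ii), it now counts the columns $u\sim v$ with $|y_u-y_v|\leq b_{uv}$, with sign $+$ on $A$ and $-$ off $A$. These are the neighbors of $v$, together with the points in a ring of volume $O(r^{3/2})$ around $v$. It is very likely that each such ring contains $o(mr)$ points. So the sum is $-s_A(v)+o(mr)$, and~\eqref{meaneq} completes the proof.
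\end{proof}

\section{Finding minimal hypersurfaces}
\label{minsect}

We continue to assume $\alpha<\alpha_d$. By the Borel--Cantelli lemma, almost surely the conclusion of Proposition~\ref{orderprop} holds for every integer $C$ once $N$ is large enough. We work on this event.

\begin{Lem}
\label{touchlem}
Let $\psi(x,\tau)$ be smooth, let $c>0$, and let $\mathcal K$ be a compact set on which $\nabla\psi\neq0$ and $\partial_\tau\psi<|\nabla\psi|H_\rho\psi$. For large $N$ there do not exist sets $A_i$ $(k-c/r\leq i\leq k)$ and a vertex $v_0\in A_k$ with $(v_0,\tau_k)\in\mathcal K$ such that, within distance $r^{1/3}$ of $v_0$,
$$A_i\subset T(A_{i-1})\qquad\text{and}\qquad\psi(\cdot,\tau_i)\leq\psi(v_0,\tau_k)\ \text{ on }A_i.$$
\end{Lem}

\begin{proof}
Suppose they exist. Use magnified coordinates at $v_0$ with $\nu=\nabla\psi/|\nabla\psi|$. Let $\Lambda_0$ be the Hessian of the level set of $\psi$, written as a graph, and let $w_0=\partial_\tau\psi/((2d+2)|\nabla\psi|)$. By Taylor's theorem, the vertices of $A_i$ with $|x|\leq2r^{-1/2}$ and bounded $y$ satisfy
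$$y\leq\tfrac r2\,x\cdot\Lambda_0x+w_0r(k-i)+o(1).$$
By the hypothesis on $\mathcal K$, there is a fixed $\theta>0$ such that $\Lambda=\Lambda_0+\theta I$ and $w=w_0+\theta$ satisfy $H/(d+1)-2w\geq\theta$. Let $t$ be given by Proposition~\ref{orderprop}.

Choose $i$ and $v\in A_i\cap\Omega$ to maximize $t(v)-wr(k-i)$. This quantity is $o(1)$ at $(v_0,k)$, and it is always at most
$$-\tfrac12\theta r|x_v|^2-\theta r(k-i)+o(1).$$
So at the maximum $r|x_v|^2$, $r(k-i)$ and $t(v)$ are all $o(1)$. In particular, the neighbors of $v$ at step $i-1$ were among the competitors. Those in $A_{i-1}$ must therefore have $t(u)\leq t(v)+wr$. The proposition now gives $s_{A_{i-1}}(v)\geq\sigma mr(\theta-o(1))$. Since $mr\to\infty$, this contradicts $v\in T(A_{i-1})$.
\end{proof}

\begin{Coro}
\label{barriercoro}
Let $\psi$ be smooth on $M\times[0,\tau^*]$, with $\nabla\psi\neq0$ and $\partial_\tau\psi<|\nabla\psi|H_\rho\psi$ wherever $\psi=0$. Let $c>0$ and let $N$ be large. Suppose that $\psi(\cdot,0)\leq-c$ on $A_0$, and that every vertex of $A_i$ with $\psi(\cdot,\tau_i)>-c$ lies in $T(A_{i-1})$. Then $\psi(\cdot,\tau_k)<0$ on $A_k$ whenever $\tau_k\leq\tau^*$. If $\psi$ does not depend on $\tau$, this holds for all $k$.
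\end{Coro}

\begin{proof}
Every vertex of $T(A)$ has a neighbor in $A$. So the larger of $-c$ and the maximum of $\psi(\cdot,\tau_i)$ on $A_i$ grows by $O(r)$ at each step. At the first step $k$ where it is nonnegative, it is $O(r)$, and $k\geq c'/r$ for a constant $c'>0$. A vertex that attains this maximum contradicts Lemma~\ref{touchlem}. If $\psi$ does not depend on $\tau$, we may shift time in that lemma, so no bound on $k$ is needed.
\end{proof}

Call a set $B\subset V$ \emph{solid} if $s_B(v)<0$ for every $v\in B$.

\begin{Lem}
\label{solidlem}
If $B$ and $B'$ are disjoint solid sets, then some pinch cluster contains $B$ and is disjoint from $B'$.
\end{Lem}

\begin{proof}
Let $A$ have the least boundary among the sets that contain $B$ and miss $B'$. Suppose that a sequence of additions reaches a smaller boundary without passing through a larger one, and stop at the first decrease. Each addition then has slope at most $0$. The first vertex of $B'$ to be added would have positive slope, so none is added. This contradicts the choice of $A$. The argument for removals is the same.
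\end{proof}

\begin{proof}[Proof of Theorem~\ref{mainthm}(a)]
Let $\Sigma$ be a limit of interfaces of critical sets. After passing to a subsequence, the sets and their complements have Hausdorff limits $S$ and $S'$. Then $S\cup S'=M$. Since nearby vertices are joined by paths of small diameter, $S\cap S'=\Sigma$.

Suppose that $\psi|_\Sigma$ has a local maximum at $x$, with $\nabla\psi(x)\neq0$ and $H_\rho\psi(x)>0$. In a suitable neighborhood of $x$, the set $\{\psi>\psi(x)\}$ is connected and misses $S\cap S'$. It therefore misses one of the two closed sets, say $S$. After subtracting $|\cdot-x|^4$ from $\psi$, we find that $\psi|_S$ has a strict local maximum at $x$. So $\psi$ has local maxima on the critical sets, over a fixed ball, at vertices tending to $x$. This contradicts Lemma~\ref{touchlem}, applied with every $A_i$ equal to the critical set.

For the converse, push each component of $\partial E$ slightly outward along the first eigenfunction of its stability operator. This gives a region $\{\psi<0\}\supset\overline E$ that lies within $\varepsilon$ of $E$ and has $H_\rho\psi>0$ on its boundary. Put $A_0=V\cap E$ and $A_i=A_0\cup T(A_{i-1})$. These sets increase to a set $A$ with $T(A)\subset A$, and $A\subset\{\psi<0\}$ by Corollary~\ref{barriercoro}. Thus $V\setminus A$ is solid, misses $E$, and contains every vertex farther than $\varepsilon$ from $E$. Do the same on the other side of $\partial E$ and apply Lemma~\ref{solidlem}.
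\end{proof}

\begin{proof}[Proof of Theorem~\ref{flowthm}(a)]
Let $\chi(\cdot,\tau)$ be the signed distance to $\partial E_\tau$, negative inside and smoothed away from $\partial E_\tau$. The flow equation says that $\partial_\tau\chi-H_\rho\chi=O(|\chi|)$ near $\partial E_\tau$. So for large $\lambda$ and then small $c$, the function $\psi=\chi-ce^{\lambda\tau}$ satisfies the hypotheses of Corollary~\ref{barriercoro}. Majority dynamics has $A_i\subset T(A_{i-1})$, so $A_k$ lies within $ce^{\lambda\tau^*}<\varepsilon$ of $E_{\tau_k}$. The same argument applies to the complements.
\end{proof}

\section{False clusters}
\label{paritysect}

A vertex of odd degree never has slope zero. This lets us hold a set in place with a penalty on the odd vertices, without disturbing the definition of a pinch cluster.

\begin{proof}[Proof of Theorem~\ref{mainthm}(b) for $d\geq3$]
Let $m=Nr^d$. The hypothesis says that $mr\to0$, so the set $E_N=V\cap E$ has
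$$|\partial E_N|=O(Nmr)=o(N).$$
Let $V_{\rm odd}$ be the set of vertices of odd degree, and let $A$ minimize
$$|\partial A|+\tfrac12\,|(A\triangle E_N)\cap V_{\rm odd}|.$$
Suppose that a sequence of additions or removals lowers $|\partial A|$ without first raising it, and stop at the first decrease. All moves but the last have slope zero, so they involve even vertices and leave the penalty unchanged. The last move lowers the boundary by at least $1$ and raises the penalty by at most $1/2$. This is impossible, so $A$ is a pinch cluster. It rem to show that $A$ is close to $E$.

For $D\subset V$, let $\mathcal U$ be the set of cells in which $D$ has a majority, and let $V_{\mathcal U}$ be the set of vertices in those cells. The vertices of two adjacent cells form a clique, so
\begin{equation}
\label{celleq}
|\partial D|\geq cm\,|D\triangle V_{\mathcal U}|+cm^2\,|\partial\mathcal U|,
\end{equation}
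where $\partial\mathcal U$ is the boundary in the grid of cells. When $|D|=o(N)$, the isoperimetric inequality in the grid gives $|\partial\mathcal U|\geq c|\mathcal U|^{1-1/d}$, and hence
\begin{equation}
\label{isoeq}
|\partial D|\geq cm\,\min\big(|D|,\ m^{1/d}|D|^{1-1/d}\big).
\end{equation}

Condition on the positions of two vertices $u,v$ at distance at least $r/\sqrt m$. The symmetric difference of their $r$-balls has probability $p\geq c\sqrt m/N$. So $(-1)^{\deg u+\deg v}$ has mean $(1-2p)^{N-2}=o(1)$. It follows that the sum of $(-1)^{\deg v}$ over a cell has second moment $o(m^2)$. By Markov's inequality, with probability tending to one, at least a third of the vertices are odd in all but $o(r^{-d})$ of the cells.

Now take $D=A\triangle E_N$. Comparing $A$ with $E_N$ shows that $|\partial D|$ and $|D\cap V_{\rm odd}|$ are both at most $2|\partial E_N|=o(N)$. By~\eqref{celleq}, $|D\triangle V_{\mathcal U}|=o(N)$. So $V_{\mathcal U}$ contains $o(N)$ odd vertices, which forces $|\mathcal U|=o(r^{-d})$ and then $|D|=o(N)$.

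Finally, let $D_k$ be the set of vertices of $A$ at distance more than $kr$ from $E$. Removing $D_k$ from $A$ does not increase the penalty, so it does not decrease the boundary. Thus at least half of the edges of $\partial D_k$ go to $A\setminus D_k$, and these edges start in $D_k\setminus D_{k+1}$. By~\eqref{isoeq},
$$|D_k|-|D_{k+1}|\geq c\min\big(|D_k|,\ m^{1/d}|D_k|^{1-1/d}\big).$$
So $D_k$ is empty for some $k=O((|D|/m)^{1/d}+\log m)=o(1/r)$. The same argument applies to the complement of $A$, and therefore $A$ is $o(1)$-close to $E$.
\end{proof}

\section{False clusters in the plane}
\label{planesect}

In the plane, the parity argument only reaches $\alpha>1/3$. To reach $2/7$ we use the sampling noise to hold up an arc that bends the wrong way. Assume that $d=2$ and $\alpha>2/7$. Then for $m$ of order $Nr^2$ and some small $\epsilon>0$,
$$r\leq m^{-2/3-\epsilon}.$$
We again magnify by $1/r$ around a fixed point, with a fixed frame.

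\begin{Lem}
\label{arclem}
It is very likely that there are an interval $I\supset[-2,2]$ of length $\lesssim m^{1/3}$ and a function $h:I\to\R$ with $|h|\lesssim1$ such that:
\begin{enumerate}
\item $h\geq5$ on $[-2,2]$, and $h\leq-5$ within distance $3$ of the ends of $I$.
\item If $v$ is a vertex with $x_v\in I$ and $-3\leq y_v\leq h(x_v)$, then more than half of its neighbors lie in $\{y\leq h(x)\}$.
\end{enumerate}
\end{Lem}

\begin{proof}
Let $m$ be the least intensity of the Poisson process on a box of side $(Nr^2)^{1/3}\log^{10}N$ about the origin. On this box, split the process into a homogeneous process $\mathcal P$ of intensity $m$ and an independent process of \emph{extra} points. The intensity of the extra points is $\lesssim m^{2/3-\epsilon}$ and has gradient $O(mr)$. We extend $\mathcal P$ to the whole plane. Put
$$\ell=m^{1/3},\qquad J=\lceil\log^3m\rceil,\qquad I=[-\ell,J\ell],\qquad w=m^{-1/2+2\gamma},$$
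where $\gamma=\min(\epsilon/4,1/30)$. Divide $I$ into \emph{blocks} of length $\ell$.

\medskip
\emph{Step 1: A kicked curve.} For $w<|t|<1$ define
$$\kappa(t)=3\sgn(t)\sqrt{1-t^2},\qquad\xi_{t,p}(x)=-\sgn(t)\,\one[(x-tp)^2+t^2\leq1],$$
and let both vanish for other $t$. Let $B$ be a large constant, to be chosen in Step 4. A \emph{control} is a function $b:I\to\{0,B\}$ that is constant on blocks. For each control, solve
\begin{equation}
\label{kickeq}
Y''=\frac1m\sum_{v\in\mathcal P}\kappa\big(y_v-Y(x_v)\big)\,\delta_{x_v}+\frac1{\ell^2}\Big(b+\frac1{\log m}\Big)
\end{equation}
from left to right, with $Y(-\ell)=-10$ and $Y'(-\ell)=(\log^2m)/\ell$. Let $p(x)$ be the left derivative of $Y$.

Since $Y(x)$ is determined by the points to the left of $x$, the sheared points $(x_v,t_v)=(x_v,y_v-Y(x_v))$ again form a Poisson process of intensity $m$ on $I\times\R$. Let $\mu$ be its counting measure minus $m$ times Lebesgue measure. The curve $Y$ is a function of the sheared points with $|t|>w$.

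We use Bernstein's inequality for martingales in the following form. Let $\phi$ be bounded and predictable from the left, and let $\varsigma\geq1$. Then, except with probability $2e^{-cm^\gamma}$,
\begin{equation}
\label{marteq}
m\int\phi^2\leq\varsigma^2\qquad\text{implies}\qquad\Big|\int\phi\,d\mu\Big|\leq m^\gamma\varsigma.
\end{equation}
This allows a union bound over all $2^{J+1}$ controls and over a grid of mesh $m^{-10}$ for the points $(x,y)$ below. It is very likely that only $O(m^\gamma)$ sample points cross a discontinuity of one of our integrands as $(x,y)$ moves within a grid square. So the estimates will hold for all $(x,y)$.

The martingale part of $\ell p$ has jumps $O(\ell/m)$ and variance $O(1)$ per block. Hence it is very likely that $|p|\leq(\log^4m)/\ell$ for every control, and so $|Y|\lesssim1$. Likewise, $p$ varies by $O(m^{-1/2+\gamma})$ on every interval of length $4$.

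\medskip
\emph{Step 2: A local correction.} Let $K$ be averaging over $[x-1,x+1]$, and write $x_+=\max(x,0)$. The function $(K-1)x_+=\frac14(1-|x|)_+^2$ is even and has integral $1/6$. So
$$R_{t,p}=4\kappa(t)(K-1)x_++\xi_{t,p}$$
has integral zero and first moment $O(|p|)$. For $|p|\leq1$, we claim that there is a function $\Psi_{t,p}$ with
$$4(1-K)\Psi_{t,p}=R_{t,p},\qquad|\Psi_{t,p}(x)|\leq C\big(e^{-c|x|}+|p|\big).$$
A multiple of $\one[x>0]$ of size $O(|p|)$ accounts for the first moment. This leaves a bounded, compactly supported function $R$ whose Fourier transform has a double zero at the origin. In a thin strip about the real axis, $1-\hat K(\theta)=1-\sin\theta/\theta$ has a double zero at the origin and no other zeros. So $\hat K^3\hat R/(1-\hat K)$ is analytic in the strip and decays like $|\theta|^{-3}$. Its inverse transform is Lipschitz and decays exponentially. Adding $R+KR+K^2R$ and dividing by $4$ proves the claim.

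Define
$$h(x)=Y(x)+\frac1m\int\Psi_{t,p(x')}(x-x')\,d\mu(x',t).$$
Since $\int_Ip^2=o(1)$, inequality~\eqref{marteq} gives $h-Y=O(m^{-1/2+\gamma})=o(w)$. The function $\kappa$ is odd, so the sum in~\eqref{kickeq} is also an integral against $\mu$. Moreover, $4(K-1)(\kappa(t)x_++\Psi_{t,p})+\xi_{t,p}=0$. Thus only the last term of~\eqref{kickeq} contributes to the left side of the next inequality. At distance at least $2$ from the ends of $I$ we obtain
\begin{equation}
\label{margineq}
4m(Kh-h)(x)+\int\xi_{t,p(x')}(x-x')\,d\mu\ \geq\ \frac{2m^{1/3}}{3\log m}.
\end{equation}

\medskip
\emph{Step 3: Counting neighbors.} Give a point the sign $+1$ if it lies on or below the graph of $h$, and $-1$ otherwise. We show that the signed count in the unit disk about $(x,y)$ tends to infinity, uniformly over $y\leq h(x)$ in our box with $x$ at distance at least $2$ from the ends of $I$.

Suppose first that $y\geq Y(x)-w$. Over $[x-1,x+1]$ we have $|h-y|\lesssim m^{-1/3}$. So the signed area of the disk is $4(Kh(x)-y)$, up to an error $\lesssim1/m$. In particular, it is $O(w)$. The signed count of $\mathcal P$ is $m$ times this area plus the integral of the sign over the disk against $\mu$. We split that integral at $|t|=w$.

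The points with $|t|\leq w$ are independent of $Y$ and $h$. They contribute $O(m^\gamma\sqrt{mw})=O(m^{1/4+2\gamma})$. For $|t|>w$ the integrand is
$$-\sgn(t)\,\one\big[(x-x')^2+(Y(x')+t-y)^2\leq1\big],$$
which is predictable. Since $y=Y(x')+p(x')(x-x')+O(w)$ and $p^2=o(w)$, it differs from $\xi_{t,p(x')}(x-x')$ on a set of area $O(w)$. By~\eqref{marteq}, replacing one by the other changes the integral by $O(m^{1/4+2\gamma})$.

Given $\mathcal P$, the signed count of the extra points has mean $O(m^{2/3}w+mr)$ and very likely deviates from its mean by $\lesssim m^{1/3-\epsilon/2+\gamma}$. All of these errors are $o(m^{1/3}/\log m)$. Since $y\leq h(x)$, inequality~\eqref{margineq} gives the claim.

Suppose instead that $y<Y(x)-w$. Take the tangent line to $Y$ at $x$ and lower it by $w/2$. All points of the disk below this line have positive sign. The expected excess of points below the line over points above it is at least $cmw-O(mr)$. This dominates the very likely deviation $O(m^{1/2+\gamma})$, which is uniform over disks and half-planes. So the claim holds in this case too.

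\medskip
\emph{Step 4: Choosing the control.} So far everything holds for all controls, and it remains to find one that gives (1). On each block in turn, try both values of $b$ and keep the one that gives the smaller slope at the end of the block. By shear invariance, the resulting increments of $\ell p$ over the blocks are independent and identically distributed. They have uniformly bounded exponential moments, as do the oscillations of $\ell p$ within the blocks. We claim that the mean increment is at most $-c$ for a constant $c>0$.

Parametrize a block by $\tau\in[0,1]$, and let $D(\tau)$ be the height of the curve with $b=B$ minus that of the curve with $b=0$. Then $\dot D=B\tau+X_\tau$, where $X$ is a martingale whose variance is bounded independently of $B$ and $m$. By Doob's inequality we can fix $B$ so that, with probability at least $1/2$,
$$D(1/2)\geq10\qquad\text{and}\qquad0\leq\dot D(1/2)\leq B.$$
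As long as $D>2$, the two curves are kicked by points in disjoint strips. During that time $X$ evolves as a symmetric compound Poisson process, which converges in law to a nondegenerate Brownian motion as $m\to\infty$. So with probability bounded below, $\dot D$ stays within $1$ of the linear function that goes from $\dot D(1/2)$ at time $1/2$ to $-2$ at time $1$. On this event $D$ remains above $2$, and $\dot D(1)\leq-1$. The choice $b=0$ has mean increment $1/\log m$. We have just shown that the other choice beats it by at least $1$ with probability bounded below, and this proves the claim.

By Chernoff's inequality, it is very likely that $\ell p\geq\frac12\log^2m$ on the first block, and that $\ell p\leq C\log^2m-ci/2$ on the $i$th block for every $i$. Therefore
$$Y(0)\geq\tfrac12\log^2m-10,\qquad Y(J\ell)\leq CJ\log^2m-cJ^2/4\to-\infty.$$
Since $Y(-\ell)=-10$, $p=o(1)$ and $h-Y=o(1)$, this gives (1). Then (2) follows from Step 3.
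\end{proof}

\begin{proof}[Proof of Theorem~\ref{mainthm}(b) for $d=2$]
Let $E'$ be any region. Apply Lemma~\ref{arclem} at each point of an $(r/2)$-net of $\partial E'$, with the $y$-axis along the outward normal. In magnified coordinates $\partial E'$ has curvature $O(r)$, and $r|I|^2=o(1)$. So over $I$, the curve $\partial E'$ stays within $o(1)$ of the $x$-axis. Call the set of vertices with $x\in I$ and $-5\leq y\leq h(x)$ a \emph{cap}, and let $B'$ be the union of $V\cap E'$ and all the caps.

We check that $B'$ is solid. Let $v\in B'$. If the $r$-ball about $v$ lies in $E'$, then all neighbors of $v$ lie in $B'$. Otherwise $v$ lies in some cap and has $y_v\geq-3$ there. (If $v\in E'$, use the nearest net point and the bound $h\geq5$.) By part (2) of the lemma, more than half of the neighbors of $v$ lie in that cap. So $B'$ is solid, contains $V\cap E'$, and lies within $o(1)$ of $E'$.

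We may assume that $\varepsilon$ is small. Apply this construction to the two regions obtained from $E$ and from its complement by deleting the closed $(\varepsilon/2)$-neighborhood of $\partial E$. The resulting solid sets are disjoint, and Lemma~\ref{solidlem} gives a pinch cluster that is $\varepsilon$-close to $E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{flowthm}(b)]
Apply Theorem~\ref{mainthm}(b) to a region slightly smaller than $E$ and to one slightly larger. This gives pinch clusters $A^-\subset V\cap E\subset A^+$, both $\varepsilon$-close to $E$. Majority dynamics preserves inclusions and fixes every pinch cluster. Hence $A^-\subset A_k\subset A^+$ for all $k$.
\end{proof}

\end{document}
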